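# Fast Rates in Polynomial Time for Non-uniform Matrix Completion from Noisy Copies of the Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a rank-$r$ matrix with bounded factors and $n$ rows and columns in total. We observe $m$ noisy, bounded entries, drawn from an unknown distribution that may depend on the matrix. The optimal mean squared error under this distribution is about $rn/m$. For general rank and unstructured sampling, the best polynomial-time guarantee we know of is $\sqrt{rn/m}$.

We show that very noisy side information closes this gap, up to factors polynomial in $r$, $\log m$ and the feature noise. Suppose each row and column comes with an unbiased copy of its latent vector, of sub-Gaussian size $\tau$. Suppose the noise in these copies is independent, has known covariance, and is independent of the sampling. If no entry is expected to be sampled more than a constant number of times, a polynomial-time algorithm achieves error $\mathrm{poly}(r,\log m)\,\tau^2n/m$. The dependence on $n/m$ is minimax optimal.

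With no condition on the distribution we obtain exponent $2/3$ in place of $1$. With features on only one side and bounded repetition we obtain $3/4$. An arbitrary residual outside the low-rank model enters these bounds with leading constant one.

## 1 Introduction

In recommender systems, link prediction and clustering from pairwise constraints, the observed entries of a matrix are seldom a uniform sample. Users rate the items they expect to like, so the sampling pattern depends on the latent factors that we want to learn. Such applications often also provide features of the rows and columns. These features reflect the factors, but only roughly.

Chiang, Hsieh and Dhillon [1] asked whether rough features provably help when the sampling distribution is arbitrary. Their DirtyIMC model gives a positive answer when the part of the matrix missed by the features has small trace norm. In one of their examples the features are $X=U+\Delta U$ and $Y=V+\Delta V$, where $UV^T$ is the target. The bound improves on $n^{3/2}$ samples when few rows are perturbed, and it gives no improvement when all rows are.

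There is a reason for this. If every feature carries noise of constant size, the features cannot lower the minimax error below order $rn/m$ (Theorem 3). Rank-constrained least squares already attains that error, up to a logarithm, without features. However, this estimator is NP-hard to compute in general [2], and its convex relaxations guarantee only $\sqrt{rn/m}$. Features that do not improve the statistical rate might therefore still improve the rate we can compute.

We prove that they do. Our assumptions are bounded factors and observations, and independent, unbiased features with known noise covariance (Section 3.1). Our contributions are as follows, with factors polynomial in $r$ and $\log m$ omitted.

- We obtain error $\tau^2n/m$ in polynomial time for every distribution that gives each entry probability $O(1/m)$. No lower bound on sampling probabilities, singular values or the expansion of the pattern is needed.
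- We obtain $(\tau^2n/m)^{2/3}$ for every distribution. If probabilities are $O(1/m)$ and only the columns have features, we obtain $\tau(n/m)^{3/4}$.
- We allow an arbitrary residual matrix. For fixed feature dimension, we also allow an unknown interaction matrix between the row and column features, as in [1].

Our method uses the features to find, for each row and column, an ellipsoid that contains its latent vector in an average sense. The ellipsoids need not be small. What matters is that the ellipsoids of a sampled row and column nearly determine their inner product. They then define a trace-norm class that contains the low-rank target and has Rademacher complexity about $n/m$.

Section 2 reviews earlier work. Section 3 gives the model and the estimator, and Section 4 states the guarantees. The algorithm and the proofs are in the appendices.

## 2 Related Work

**Completion without features.** Rates of order $rn/m$ are available in polynomial time for uniform sampling [3], for product distributions [4], and for distributions bounded below by a constant multiple of the uniform one [5]. For arbitrary distributions, the plain trace norm needs order $n^{3/2}$ samples [6]. The max norm and the smoothed weighted trace norm give error about $\sqrt{rn/m}$ [7, 8, 9]. The max-norm bound improves to about $rn/m$ for noiseless entries [7], so the difficulty addressed here is specific to noisy observations.

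**Completion with features.** Inductive matrix completion assumes that the features span the latent spaces [10, 11]. Ledent et al. [12] sharpen its distribution-free theory with an adjusted trace norm, and Herbster et al. [13] give online bounds in terms of feature quality. With noisy labels, these bounds and those of [1] decay as $m^{-1/2}$. Yang and Ma [14] treat noisy observations together with inexact feature subspaces, at a cost that depends on the inexactness. Our error tends to zero while the feature noise stays fixed.

**Optimization with noisy advice.** Cohen-Addad et al. [15] and Ghoshal et al. [16] linearize a quadratic objective by substituting a noisy solution for one argument. This is the closest earlier idea to ours. On $m$ unit-weight constraints it leaves an additive error of order $\sqrt{nm}$ [16], which again corresponds to the rate $\sqrt{n/m}$. To go further, we repeat the substitution in shrinking ellipsoids and choose, term by term, which argument to replace.

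We also use three established devices: debiased second moments [17], the LogDet potential [18], and weighting by smoothed marginals [8].

## 3 A Model with Noise in Every Feature

### 3.1 Problem setting

We call the rows and columns *nodes*, and there are $n=n_1+n_2$ of them. An entry $e=(i,j)$ has two endpoints. Each node $v$ has a latent vector $u_v\in\mathbb R^r$ with $\|u_v\|\le1$, and

$$R_{ij}=\langle u_i,u_j\rangle+N_{ij},$$

where $N$ is an arbitrary residual.

We see $m$ independent samples $(e,z)$ with $e\sim P$, $|z|\le1$ and $\mathbb E[z\mid e]=R_e$. Other bounded ranges reduce to this one by rescaling. The distribution $P$ is unknown, and error is measured by $\|A\|_P^2=\sum_eP_eA_e^2$.

Each node also has a feature $x_v\in\mathbb R^r$. The features are independent of each other and of the samples, and

$$\mathbb Ex_v=u_v,\qquad \mathrm{Cov}(x_v)=\Sigma_v,\qquad \mathbb E\exp(\|x_v\|^2/\tau^2)\le2, \tag{1}$$

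where $\Sigma_v$ and $\tau\ge1$ are known. Thus $P$ may depend on the factors and on $N$ in any way, but not on the feature noise. Gaussian noise of variance $\sigma^2$ per coordinate gives $\tau^2=O(1+r\sigma^2)$.

Unless stated otherwise, we are given $\eta$ and $\mu\ge1$ with

$$\|N\|_P^2\le\eta,\qquad \max_e\, mP_e\le\mu. \tag{2}$$

The case $\mu=1$ says that no entry is expected to be observed more than once.

Throughout, $C$ denotes an absolute constant, and $\tilde O$ hides factors polynomial in $r$ and $\log m$. We put $d=r+1$, $\ell=\lceil C_1\log m\rceil$ and $s=d\ell$, where $C_1$ is a large constant. The samples are split into batches of size $b$, with $m/b=\tilde O(1)$. The function $\mathrm{clip}$ projects onto $[-1,1]$.

### 3.2 A trace-norm class defined by ellipsoids

Let $\bar u_v=(1,u_v)$ and $A(t)=\mathrm{diag}(-t,I_r)$. Then $\bar u_i^TA(t)\bar u_j=\langle u_i,u_j\rangle-t$. Given positive definite matrices $H_v\in\mathbb R^{d\times d}$, define

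$$C_e(t)=H_i^{-1/2}A(t)H_j^{-1/2},\qquad t_e=\arg\min_{|t|\le1}\|C_e(t)\|_F,\qquad c_e=\|C_e(t_e)\|_F .$$

If $\bar u_v^TH_v\bar u_v\le1$ at both endpoints, then $t_e$ predicts $\langle u_i,u_j\rangle$ to within $c_e$.

A *chart* consists of such matrices, a set $F$ of entries, a scale $w$ and node weights $\kappa_v$. Let $F_v$ be the set of entries of $F$ at node $v$. The chart is *valid at level* $\Lambda$ if:

1. $w\ge n\ell$, and $\kappa_v\ge\max\{bP(F_v),\,w/n\}$ for all $v$;
2. $\sum_v\kappa_v\,\bar u_v^TH_v\bar u_v\le6sw$;
3. $c_e^2\le\Lambda/w$ for all $e\in F$.

Let $\Phi_e\in\mathbb R^{n_1d\times n_2d}$ have block $C_e(t_e)/\sqrt{\kappa_i\kappa_j}$ in position $(i,j)$ and zeros elsewhere. The chart defines the predictors

$$f_\Theta(e)=t_e+\langle\Phi_e,\Theta\rangle,\qquad \|\Theta\|_*\le3sw. \tag{3}$$

Let $p_v=\sqrt{\kappa_v}H_v^{1/2}\bar u_v$, and let $\Theta^*$ be the rank-one matrix with blocks $p_ip_j^T$. Then $f_{\Theta^*}(e)=\langle u_i,u_j\rangle$ and $\|\Theta^*\|_*\le\frac12\sum_v\|p_v\|^2$. So condition 2 places the low-rank target in the class (3).

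To predict on $F$, we take a fresh batch and minimize

$$\sum_{(e,z):\,e\in F}\big[\phi(f_\Theta(e))-zf_\Theta(e)\big] \tag{4}$$

over (3). Here $\phi$ is the Huber function, defined by $\phi(0)=0$ and $\phi'=\mathrm{clip}$. This is a convex problem. We output $\hat R_e=\mathrm{clip}(f_{\hat\Theta}(e))$.

## 4 Theoretical Analysis

We first bound the error on a chart in terms of its level. We then show that noisy features yield charts of low level, and derive the rates.

### 4.1 Preliminaries

The first step is a Rademacher bound for a trace-norm class, as in [1, 8].

**Lemma 1.** *Fix a chart that is valid at level $\Lambda$. The estimator (4) satisfies*

$$\mathbb E\sum_{e\in F}P_e(\hat R_e-R_e)^2\le\sum_{e\in F}P_eN_e^2+\frac{Cs\sqrt{\ell n\Lambda}}{b}.$$

The choice $H_v=I$ and $w=b$ has level $rb$ and recovers the usual square-root rate. For the fast rate we need $\Lambda=\tilde O(n)$.

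### 4.2 From noisy features to charts

**Lemma 2.** *Assume (1) and (2). The algorithm of Appendix A runs in polynomial time and returns at most $\ell^2$ charts. With probability at least $1-1/m$, all of them are valid at level*

$$\Lambda=K\mu n+1024\,b\eta,\qquad\text{where } K=\tilde O(\tau^4).$$

*The expected $P$-mass of the entries that lie in no chart is at most $n\ell^2/b+2/m$.*

This is the main step, and we outline the idea. The squared residual $(\bar u_i^TA(t)\bar u_j)^2$ is bilinear in $\bar u_i\bar u_i^T$ and $\bar u_j\bar u_j^T$. If we knew one of these two moments, a small residual would be a linear constraint on the other, and we could use it to shrink an ellipsoid. The features estimate the moments without bias.

The obstacle is that feature noise, measured relative to an axis of length $\alpha$, has size $\tau/\alpha$. It grows as the ellipsoids shrink. We therefore expand the residual along the axes of both ellipsoids. For each product of two terms, we take the moment from the endpoint that has the longest axis involved. The axis lengths then cancel in the error bound; see (9).

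A second obstacle is that the ellipsoids contain the truth only on average. We handle this with a pruning step and a quadratic correction to the update.

### 4.3 Sample complexity analysis

**Theorem 1.** *Assume (1) and (2). There is an algorithm, running in time polynomial in $n$, $m$ and $r$, whose output satisfies*

$$\mathbb E\|\hat R-R\|_P^2\le\|N\|_P^2+\tilde O\!\left(\sqrt{\frac{\eta n}{m}}+\frac{\tau^2\sqrt\mu\,n}{m}\right).$$

*In particular, if $\eta=0$ and $\mu=O(1)$, the error is $\tilde O(\tau^2n/m)$.*

In this last case, $\tilde O(\tau^2n/\varepsilon)$ samples give error $\varepsilon$. The distribution-free bounds of Section 2 require order $n/\varepsilon^2$. Entries that repeat often can be estimated separately, which removes the condition on $P$.

**Corollary 1.** *Assume (1) and $\|N\|_P^2\le\eta$. For every distribution $P$, a polynomial-time algorithm achieves*

$$\mathbb E\|\hat R-R\|_P^2\le\|N\|_P^2+\tilde O\big(\sqrt{\eta n/m}+(\tau^2n/m)^{2/3}\big).$$

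Next we allow the row and column features to interact through an unknown matrix.

**Corollary 2.** *Let $R_{ij}=u_i^TMu_j+N_{ij}$, where $\|M\|_2\le1$ and both $M$ and $\|N\|_P$ are unknown. Assume (1) and $\max_e mP_e\le\mu$. The bound of Theorem 1, with $\eta=\|N\|_P^2$, can be achieved in time $\mathrm{poly}(n)\,m^{O(r^2)}$.*

Features on one side already improve the exponent.

**Theorem 2.** *Assume (2), and suppose that only the columns have features satisfying (1). A polynomial-time algorithm achieves*

$$\mathbb E\|\hat R-R\|_P^2\le\|N\|_P^2+\tilde O\big(\sqrt{\eta n/m}+\tau\mu^{1/4}(n/m)^{3/4}\big).$$

Finally, the usual lower bound holds even when the features are given.

**Theorem 3.** *Let $n_1=n_2$ be a multiple of $r$, and let $r^2n\le m\le n_1n_2$. For every estimator there is an instance with $N=0$, $\tau=2$, $\mu=1$ and uniform $P$ on which $\mathbb E\|\hat R-R\|_P^2\ge rn/(Cm)$.*

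For fixed $r$, $\tau$ and $\mu$, and $\eta=0$, Theorem 1 is therefore minimax optimal up to logarithms.

## 5 Discussion

The hidden factors are large. The proof of Theorem 1 gives $O(r^{19}\log^{17}m)$, which we have not optimized, and we make no claim about practical performance. The output need not have low rank.

The covariances are used only to estimate $\bar u_v\bar u_v^T$ without bias. Two independent copies of each feature, with unknown covariances, would serve equally well.

We do not prove that features are necessary for a fast rate in polynomial time. We also do not know whether the exponents $2/3$ and $3/4$ can be improved.

## Appendix A: Computing the Charts

**Parameters.** For sufficiently large constants $C_2$ and $C_3$, set

$$\gamma=\frac1{C_2d^3s^3},\qquad T=\Big\lceil\frac{48s}\gamma\Big\rceil+1,\qquad q=\frac1{8T\ell},\qquad \Gamma=50s,$$

$$K=\frac{C_3\tau^4d^6s^2\ell^3}{q^2},\qquad b=\Big\lfloor\frac m{\ell^2(T+1)+1}\Big\rfloor,\qquad \Lambda=K\mu n+1024\,b\eta .$$

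We may assume $b\ge n\ell$, since otherwise the output $\hat R=0$ meets our error bounds. In particular $n,d\le m$.

**Reading features.** Let $W_v=\bar u_v\bar u_v^T+I/m$ and $\bar x_v=(1,x_v)$. In a *reading*, each unread node is selected independently with probability $q$ and is then marked as read. With $\chi_v$ the indicator of selection, we set

$$\hat W_v=\frac{\chi_v}{q}\big(\bar x_v\bar x_v^T-\mathrm{diag}(0,\Sigma_v)\big)+\frac Im \tag{5}$$

for every node that was unread before the reading.

**Terms and owners.** We write matrices at node $v$ in an orthonormal eigenbasis of the current $H_v$. Thus $H_v=\mathrm{diag}(\alpha_{v,a}^{-2})$, where the $\alpha_{v,a}$ are the axis lengths. Put $Z_v=H_v^{1/2}W_vH_v^{1/2}$.

Each sample $e=(i,j)$ used in a round receives a matrix $D=D^e$ with $\|D\|_F=1$. A *term* of $e$ is a position $\nu=(\nu_i,\nu_j)$ in $D$. Its *strength* is $\max(\alpha_{i,\nu_i},\alpha_{j,\nu_j})$. Its *owner* is the endpoint with the shorter of these two axes, with ties going to the row. Let $O(e,v)$ be the set of terms owned by $v$, and let $v'$ denote the other endpoint of $e$.

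Order the terms of $e$ by increasing strength, breaking ties arbitrarily. Set $\theta_{\nu\nu'}=2$ if $\nu'$ precedes $\nu$, $\theta_{\nu\nu}=1$, and $\theta_{\nu\nu'}=0$ otherwise.

Write $Z_v^{\nu\nu'}$ and $I_v^{\nu\nu'}$ for the entries of $Z_v$ and $I$ in position $(\nu_v,\nu'_v)$. Write $E_v^{\nu\nu'}$ for the matrix with a single one in that position. For a multiset of samples, define

$$L_v=\frac1{\kappa_v}\sum_{e\ni v}\ \sum_{\nu\in O(e,v)}D_\nu^2\,Z_{v'}^{\nu\nu},$$

$$G_v=\frac1{\kappa_v}\sum_{e\ni v}\ \sum_{\nu\in O(e,v)}\sum_{\nu'}\theta_{\nu\nu'}D_\nu D_{\nu'}\,Z_{v'}^{\nu\nu'}\,E_v^{\nu\nu'},$$

$$G_v^0=\frac1{\kappa_v}\sum_{e\ni v}\ \sum_{\nu\in O(e,v')}\sum_{\nu'}\theta_{\nu\nu'}D_\nu D_{\nu'}\,I_{v'}^{\nu\nu'}\,E_v^{\nu\nu'}.$$

The matrix $G_v^0$ is known. The estimates $\hat L_v$ and $\hat G_v$ are obtained by replacing $W_{v'}$ with $\hat W_{v'}$.

**Algorithm 1: one pass.** Mark all nodes unread. Let $\mathcal A$ be the set of all entries, and let $w=b$. While $w\ge n\ell$, run the following *epoch*.

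1. Draw a batch. Set $\kappa_v=2\deg_v+w/n$, where $\deg_v$ counts the samples of this batch in $\mathcal A_v$. Set $H_v=I$ and $\lambda=\Lambda/w$.
2. Repeat the following *round* at most $T$ times. If step 3 is not reached, abandon the pass.
   - **Fit.** Draw a batch. Let $\Omega$ consist of its samples that lie in $\mathcal A$, have two unread endpoints, and satisfy $c_e^2>\lambda$. Minimize $\sum_\Omega(z-f_\Theta(e))^2/c_e^2$ over (3). Set $\hat t_e=\mathrm{clip}(f_{\hat\Theta}(e))$ and $D^e=C_e(\hat t_e)/\|C_e(\hat t_e)\|_F$.
   - **Test.** Make a reading and compute $\hat L_v$ for $\Omega$. Discard the samples with an endpoint just read. If fewer than $w/4$ remain, go to step 3.
   - **Prune.** Discard the samples at nodes with $\hat L_v>\Gamma-1$. Call the rest $\Omega'$.
   - **Update.** Make another reading and compute $B_v=\gamma(\hat G_v+G_v^0)$ for $\Omega'$. Set
     $$H_v\leftarrow H_v^{1/2}\big(I+B_v+B_v^T+2B_v^TB_v\big)H_v^{1/2}.$$
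     Then raise every eigenvalue of $H_v$ that is below $1/3$ to $1/3$.
3. Output the current chart with $F=\{e\in\mathcal A:c_e^2\le\lambda\}$. Replace $\mathcal A$ by the entries of $\mathcal A\setminus F$ that have two unread endpoints. Halve $w$.

We run $\ell$ passes, each with its own batches and random choices. No pass uses the output of another. A pass has at most $\ell$ epochs, so one batch is left for (4).

We count operations on real numbers, including eigendecompositions. The convex problems need only be solved to inverse polynomial accuracy, which affects only constants below. The running time is therefore polynomial.

## Appendix B: Proofs

We use the following standard bounds [19, 20]. For $C_1$ large, each of the first three fails with probability at most $m^{-10}$. All matrices have at most $m^2$ rows and columns.

- **(T1)** If a sum of independent $[0,1]$ variables has mean $a$, it lies within $(a+\ell)/10$ of $a$.
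- **(T2)** Independent centered variables with sub-exponential norms $k_1,k_2,\dots$ have a sum of absolute value at most $C\ell(\sum_tk_t^2)^{1/2}$.
- **(T3)** For fixed matrices $A_t$ and independent centered $\xi_t\in[-2,2]$, we have $\|\sum_t\xi_tA_t\|_2\le C\sqrt{\ell\,\sigma^2}$. Here $\sigma^2=\max(\|\sum A_tA_t^T\|_2,\|\sum A_t^TA_t\|_2)$.
- **(T4)** For independent centered random matrices with $\|A_t\|_2\le a$, we have $\mathbb E\|\sum_tA_t\|_2\le C(\sqrt{\ell\sigma^2}+\ell a)$. Here $\sigma^2$ is as in (T3), with expectations inside the norms.

### Proof of Lemma 1

The loss $\phi(f)-zf$ is 2-Lipschitz in $f$, and $\Theta^*$ is feasible. By symmetrization and contraction, the expected excess risk of $\hat\Theta$ over $\Theta^*$ is at most

$$\frac{Csw}{b}\,\mathbb E\Big\|\sum_{t=1}^b\epsilon_t\mathbf 1[e_t\in F]\,\Phi_{e_t}\Big\|_2,$$

where the $\epsilon_t$ are random signs.

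Put $\lambda=\Lambda/w$. Each summand has norm at most $\sqrt\lambda\,n/w$. The two variance matrices are block diagonal, and the block at $v$ has norm at most

$$bP(F_v)\,\frac{\lambda}{\kappa_v\,(w/n)}\le\frac{\lambda n}{w}.$$

Since $w\ge n\ell$, (T4) bounds the expected norm by $C\sqrt{\ell\lambda n/w}$. The excess risk is therefore at most $Cs\sqrt{\ell n\Lambda}/b$.

Finally, since $|R_e|\le1$,

$$\phi(f)-R_ef+\tfrac12R_e^2\ge\tfrac12(\mathrm{clip}(f)-R_e)^2,$$

with equality when $|f|\le1$. Apply the inequality to $f_{\hat\Theta}$ and the equality to $f_{\Theta^*}$. $\square$

### Proof of Lemma 2

Fix a pass. Each concentration bound below is applied conditionally on the history of this pass, assuming that the earlier bounds held. There are $O(m^4)$ such bounds over all passes, so they hold together with probability at least $1-1/m$. We work on this event.

Suppose an epoch starts with $bP(\mathcal A)\le w$, as the first one does. By (T1) and $w/n\ge\ell$,

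$$\sum_v\kappa_v\le6w,\qquad\kappa_v\ge bP(\mathcal A_v). \tag{6}$$

Again by (T1), every later batch of the epoch has these three properties:

- it has at most $\kappa_v$ samples in $\mathcal A_v$;
- it contains each entry of $\mathcal A$ at most $2\mu\ell$ times;
- its samples satisfy $\sum N_e^2\le2b\eta+\ell$, since $|N_e|\le2$.

Define

$$\Psi=\sum_v\kappa_v(\operatorname{tr}Z_v-\log\det Z_v),\qquad S=\sum_v\kappa_v\operatorname{tr}Z_v.$$

Since $y-\log y\ge y/2$ for $y>0$, we have $0\le S\le2\Psi$. At the start of the epoch, $\Psi\le6w(3+d\log m)\le3sw$. We will show that every update decreases $\Psi$. By induction we may therefore assume that each round starts with

$$S\le6sw. \tag{7}$$

In particular, $\Theta^*$ is feasible in the Fit step.

We need four auxiliary lemmas. The first says that the true factors nearly satisfy the fitted equations.

**Lemma 3.** *Let $\rho_e=\operatorname{tr}(D^TZ_iDZ_j)\ge0$. Then $\sum_{\Omega}\rho_e\le w/32$.*

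*Proof.* Expanding $W_i$ and $W_j$, and using $\|C_e(\hat t_e)\|_F\ge c_e$, we get

$$\rho_e=\frac{\operatorname{tr}\big(A(\hat t_e)W_iA(\hat t_e)W_j\big)}{\|C_e(\hat t_e)\|_F^2}\le\frac{(\langle u_i,u_j\rangle-\hat t_e)^2+5/m}{c_e^2}.$$

Let $\delta_e=(f_{\hat\Theta}(e)-\langle u_i,u_j\rangle)/c_e$. Clipping only reduces the error, so $\sum\rho_e\le\sum\delta_e^2+5/\lambda$.

Put $\Xi=\sum_\Omega(z-R_e)\Phi_e/c_e^2$. Comparing $\hat\Theta$ with $\Theta^*$ in the Fit objective gives

$$\sum\delta_e^2\le2\sum\frac{\delta_eN_e}{c_e}+2\langle\Xi,\hat\Theta-\Theta^*\rangle\le\frac12\sum\delta_e^2+\frac2\lambda\sum N_e^2+12sw\|\Xi\|_2.$$

Given the sampled positions, the variables $z-R_e$ are independent and centered. The variance matrices in (T3) are block diagonal, and the block at $v$ has norm at most $\sum_{e\ni v}(\lambda\kappa_v\kappa_{v'})^{-1}\le n/\Lambda$. Hence

$$\sum_\Omega\rho_e\le w\left(\frac{8b\eta+4\ell+5}{\Lambda}+Cs\sqrt{\frac{\ell n}{\Lambda}}\right). \tag{8}$$

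This is at most $w/32$ by the choice of $\Lambda$. $\square$

The next lemma is the only place where the features are used. Its bound does not depend on how thin the ellipsoids have become.

**Lemma 4.** *Every $\hat L_v$, and every entry of every $\hat G_v$, is within $1/(400sd)$ of its true value.*

*Proof.* Since $\|A(\hat t_e)\|_2\le1$ and $\|C_e(\hat t_e)\|_F>\sqrt\lambda$, every term satisfies

$$|D_\nu|\le\alpha_{i,\nu_i}\alpha_{j,\nu_j}/\sqrt\lambda .$$

Suppose $\nu\in O(e,v)$ and $\theta_{\nu\nu'}\ne0$. Then $\alpha_{v,\nu'_v}$ is at most the strength of $\nu'$. That is at most the strength of $\nu$, which equals $\alpha_{v',\nu_{v'}}$. Applying the last display to $\nu'$ gives

$$\frac{|D_\nu D_{\nu'}|}{\alpha_{v',\nu_{v'}}\,\alpha_{v',\nu'_{v'}}}\le\frac{|D_\nu|}{\sqrt\lambda}\cdot\frac{\alpha_{v,\nu'_v}}{\alpha_{v',\nu_{v'}}}\le\frac1{\sqrt\lambda}. \tag{9}$$

Now $Z_{v'}^{\nu\nu'}$ is an entry of $W_{v'}$ divided by the denominator on the left of (9). So each quantity to be estimated has the form $\kappa_v^{-1}\sum_{e\ni v}h_e(W_{v'})$, where $h_e$ is linear and

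$$|h_e(W)|\le2d^2\lambda^{-1/2}\|W\|_2.$$

The maps $h_e$ are fixed before the reading, and at that time all endpoints involved are unread. The history of the pass does not depend on unread features. Conditionally on it, the matrices $\hat W_{v'}$ are therefore independent and unbiased. By (1) and (5), $\|\hat W_{v'}\|_2$ has sub-exponential norm at most $C\tau^2/q$.

Group the samples at $v$ by their other endpoint. The squared multiplicities sum to at most $2\mu\ell\kappa_v$. By (T2), the error is at most

$$\frac{C\ell\tau^2d^2}{q\sqrt\lambda}\sqrt{\frac{\mu\ell}{\kappa_v}}\le\frac{C\tau^2d^2\ell^{3/2}}{q}\sqrt{\frac{\mu n}{\Lambda}}\le\frac{C}{\sqrt{C_3}\,sd}. \tag{10}$$

Taking $C_3$ large proves the claim. $\square$

Although (7) bounds only a first moment of the $Z_v$, pruning lets us bound second moments of the update.

**Lemma 5.** *In a round that reaches the Update step, $|\Omega'|\ge w/8$. Moreover,*

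$$\sum_v\kappa_v\|G_v\|_F^2\le4d^2\Gamma S,\qquad\sum_v\kappa_v\operatorname{tr}(G_vZ_vG_v^T)\le8d^3\Gamma^2S,\qquad\|G_v^0\|_F\le d^2.$$

*Proof.* On $\Omega$ we have

$$\sum_v\kappa_vL_v\le\sum_\Omega(\operatorname{tr}Z_i+\operatorname{tr}Z_j)\le S.$$

By Lemma 4, every pruned node has $L_v>\Gamma-2\ge48s$. So at most $S/(48s)\le w/8$ samples are pruned, and $|\Omega'|\ge w/8$. Every unpruned node has $L_v\le\Gamma$. The summands of $L_v$ are nonnegative, so on $\Omega'$ we have $L_v\le\Gamma$ at every node. All sums below are over $\Omega'$.

Positive semidefiniteness gives $|Z_{v'}^{\nu\nu'}|^2\le Z_{v'}^{\nu\nu}Z_{v'}^{\nu'\nu'}$. By Cauchy–Schwarz,

$$(G_v)_{aa'}^2\le\frac{4d^2}{\kappa_v^2}\Bigg(\sum_{e\ni v}\ \sum_{\substack{\nu\in O(e,v)\\ \nu_v=a}}D_\nu^2Z_{v'}^{\nu\nu}\Bigg)\Bigg(\sum_{e\ni v}\ \sum_{\nu:\,\nu_v=a'}D_\nu^2Z_{v'}^{\nu\nu}\Bigg).$$

Summed over $a$, the first bracket equals $\kappa_vL_v$. Therefore

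$$\kappa_v\sum_a(G_v)_{aa'}^2\le4d^2\Gamma\sum_{e\ni v}\ \sum_{\nu:\,\nu_v=a'}D_\nu^2Z_{v'}^{\nu\nu}. \tag{11}$$

Summing (11) over $a'$ and $v$ proves the first inequality.

For the second, use $Z_v\preceq d\,\mathrm{diag}(Z_v)$ and (11) to get

$$\sum_v\kappa_v\operatorname{tr}(G_vZ_vG_v^T)\le8d^3\Gamma\sum_e\sum_\nu D_\nu^2Z_i^{\nu\nu}Z_j^{\nu\nu}.$$

Grouping the terms by owner bounds the double sum by $\sum_v\kappa_vL_v\operatorname{tr}Z_v\le\Gamma S$.

The third inequality holds because $v$ has at most $\kappa_v$ samples and $\sum_{\nu,\nu'}\theta_{\nu\nu'}|D_\nu D_{\nu'}|=(\sum_\nu|D_\nu|)^2\le d^2$. $\square$

A few of the matrices $B_v$ may still be large. The quadratic term in the update makes this harmless.

**Lemma 6.** *For every square matrix $B$, the matrix $Q=I+B+B^T+2B^TB$ is positive definite, and*

$$\log\det Q\ge2\operatorname{tr}B-\tfrac12\|B\|_F^2.$$

*Proof.* We have $Q=\frac12I+\frac12(I+2B)^T(I+2B)$. Let $\sigma_a$ be the singular values of $I+2B$. The function $g(\sigma)=\log\frac{1+\sigma^2}2$ has $g(1)=0$, $g'(1)=1$ and $g''\ge-\frac14$. Hence

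$$\log\det Q=\sum_ag(\sigma_a)\ge\sum_a(\sigma_a-1)-\tfrac18\sum_a(\sigma_a-1)^2.$$

Now $\sum_a\sigma_a\ge\operatorname{tr}(I+2B)$. So the first sum is at least $2\operatorname{tr}B$. The second sum is at most $\|I+2B\|_F^2-2\operatorname{tr}(I+2B)+\operatorname{tr}I=4\|B\|_F^2$. $\square$

With these lemmas we can now prove Lemma 2.

**The potential decreases.** By symmetry of $Z_i$ and $Z_j$,

$$\rho_e=\sum_{\nu,\nu'}\theta_{\nu\nu'}D_\nu D_{\nu'}Z_i^{\nu\nu'}Z_j^{\nu\nu'}.$$

The same expression with identity matrices equals $\|D\|_F^2=1$. For each pair $(\nu,\nu')$, let $v$ be the owner of $\nu$. Omitting the superscripts $\nu\nu'$, the entries satisfy

$$Z_vZ_{v'}-I_vI_{v'}=(Z_v-I_v)Z_{v'}+I_v(Z_{v'}-I_{v'}).$$

Summing this identity and applying Lemmas 3 and 5 gives

$$\sum_v\kappa_v\langle G_v+G_v^0,\,Z_v-I\rangle=\sum_{\Omega'}(\rho_e-1)\le\frac w{32}-\frac w8. \tag{12}$$

By Lemma 4, $\|\hat G_v-G_v\|_F\le1/(400s)$. Replacing $G_v$ by $\hat G_v$ thus changes the left side of (12) by at most $(S+6dw)/(400s)\le w/32$.

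Since $\operatorname{tr}Z_v=\operatorname{tr}(H_vW_v)$ and $\det Z_v=\det H_v\det W_v$, Lemma 6 shows that the multiplicative update changes $\Psi$ by at most

$$\sum_v\kappa_v\Big(2\langle B_v,Z_v-I\rangle+2\operatorname{tr}(B_vZ_vB_v^T)+\tfrac12\|B_v\|_F^2\Big).$$

The linear part is at most $-\gamma w/8$. By Lemmas 4 and 5, with (6) and (7), the quadratic part is at most $C\gamma^2d^3s^3w$. For $C_2$ large, the total is at most $-\gamma w/16$.

Raising small eigenvalues to $1/3$ cannot increase $\Psi$. Indeed $W_v\preceq3I$, and for $x\le3$ the function $hx-\log h$ is nonincreasing on $0<h\le1/3$.

This completes the induction for (7). Since $\Psi$ starts at most $3sw$ and stays nonnegative, there are at most $48s/\gamma$ updates. So the epoch reaches step 3 within $T$ rounds.

**The chart is valid.** Condition 1 follows from (6) and the definition of $\kappa_v$. Condition 2 follows from (7), and condition 3 from the definition of $F$.

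**The next epoch can start.** In any round, let $\mathcal A'$ be the set of entries of $\mathcal A$ that have $c_e^2>\lambda$ and two unread endpoints after the Test reading. This set is independent of the current batch, and the Test step counts exactly the samples in it. If that count is below $w/4$, then (T1) gives $bP(\mathcal A')\le w/2$. This is the hypothesis required for the next epoch.

**The charts cover almost all entries.** When a pass ends, $P(\mathcal A)\le n\ell/b$. Any other entry missed by the charts of this pass has an endpoint that was read. A pass makes at most $2T\ell$ readings, so a given entry has a read endpoint with probability at most $4T\ell q=1/2$. This bound also holds conditionally on the earlier passes. The expected uncovered mass is therefore at most $n\ell^2/b+2^{-\ell}+1/m$. $\square$

### Proof of Theorem 1

Assign each covered entry to the first chart that contains it. Shrinking $F$ preserves validity. Solve (4) for each chart on the reserved batch, and predict zero on uncovered entries. The squared error is at most 4 on every entry, so Lemmas 1 and 2 give

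$$\mathbb E\|\hat R-R\|_P^2\le\|N\|_P^2+\frac{C\ell^2s\sqrt{\ell n\Lambda}}{b}+\frac{n\ell^2}{b}+\frac Cm. \tag{13}$$

Our parameters satisfy $m/b=O(d^7\ell^6)$ and $\sqrt K=O(\tau^2d^{11}\ell^{15/2})$. Substituting $\Lambda=K\mu n+1024b\eta$ bounds the terms after $\|N\|_P^2$ by

$$O\!\left(d^{9/2}\ell^{13/2}\sqrt{\frac{\eta n}{m}}+d^{19}\ell^{17}\,\frac{\tau^2\sqrt\mu\,n}{m}\right).\qquad\square$$

### Proof of Corollary 1

We may assume $\tau^2n\le m$. Split the sample into three parts of size $m'=\lfloor m/3\rfloor$, and put $h=\ell\,(m/(\tau^2n))^{2/3}$. Call an entry *heavy* if it occurs at least $h$ times in the first part. There are at most $m'/h$ heavy entries. By (T1), with probability at least $1-1/m$, every other entry has $m'P_e\le2h$.

Estimate each heavy entry by its mean in the second part, or by zero if it does not occur there. If it occurs $k$ times, the expected squared error is at most $2/(k+1)$. Since $\mathbb E[1/(k+1)]\le1/(m'P_e)$, the heavy entries contribute at most $2/h$ in total.

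On the third part, run the algorithm with $\mu=2h$, starting each pass with $\mathcal A$ equal to the set of entries that are not heavy. The proof of Theorem 1 uses the bound on $P_e$ only inside this set. Both $1/h$ and $\tau^2\sqrt h\,n/m$ are $\tilde O((\tau^2n/m)^{2/3})$. $\square$

### Proof of Corollary 2

Take a $1/m$-net of the unit ball of the spectral norm. A grid gives such a net of size $m^{O(r^2)}$. For each $M'$ in the net, the vectors $M'^Tx_i$ satisfy (1) for the row factors $M'^Tu_i$, with known covariances $M'^T\Sigma_iM'$.

On half of the sample, apply Theorem 1 for every $M'$ and every power of two $\eta\in[1/m,4]$. For a net point within $1/m$ of $M$, the residual $N'$ satisfies $\|N'\|_P^2\le\|N\|_P^2+5/m$. Hence one of the candidates meets the claimed bound in expectation.

Now aggregate on the other half. Given $k$ fixed predictors and $m'$ samples, with predictions and labels in $[-1,1]$, mirror averaging has expected squared risk at most that of the best predictor plus $C\log k/m'$ [21]. Here this adds $O(r^2\log m/m)$. $\square$

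### Proof of Theorem 2

Let the row own every term. Then $L_v$ and $G_v$ vanish at columns, and at rows they depend only on the moments of columns. So only column features are needed.

The ownership rule was used only in (9). Since $H_i\succeq I/3$, we now have instead

$$\frac{|D_\nu D_{\nu'}|}{\alpha_{j,\nu_j}\alpha_{j,\nu'_j}}\le\frac{\alpha_{i,\nu_i}\alpha_{i,\nu'_i}}{\lambda}\le\frac3\lambda .$$

The error bound (10) becomes $C\tau^2d^2\ell^{3/2}\sqrt{\mu nw}/(q\Lambda)$.

Choose $\Lambda=\sqrt{K\mu nb}+1024b\eta$. Since $w\le b$, Lemma 4 still holds. Since $b\ge n$ and $\sqrt K\ge\sqrt{C_3}\,s^2\ell$, the right side of (8) is still at most $w/32$. The rest of the proof is unchanged, and substituting this $\Lambda$ into (13) gives the theorem. $\square$

### Proof of Theorem 3

We use Assouad's method. Divide the columns into $r$ equal groups. A column in group $a$ has the $a$-th standard basis vector as both its factor and its feature.

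Draw the coordinates $u_{ia}$ of the row factors independently and uniformly from $\{\pm\delta\}$. Here $\delta^2=c\,rn/m$ for a small constant $c$, so that $\delta^2\le c/r$. Given the factors, let the coordinates $x_{ia}\in\{\pm r^{-1/2}\}$ be independent with means $u_{ia}$, and let the labels be signs with means $R_e$. Then (1) holds with $\tau=2$. The row covariance is $(1/r-\delta^2)I$, which does not depend on the signs of the factors.

Flipping one coordinate $u_{ia}$ changes the law of all the data by Kullback–Leibler divergence at most

$$C\delta^2\Big(r+\frac m{n_1r}\Big)\le3Cc.$$

For $c$ small, Pinsker's inequality shows that any guess of the sign of $u_{ia}$ is wrong with probability at least $1/4$.

Let $\hat u_{ia}$ be the average of $\hat R_{ij}$ over group $a$. By Jensen's inequality,

$$\mathbb E\|\hat R-R\|_P^2\ge\frac1{n_1r}\sum_{i,a}\mathbb E(\hat u_{ia}-u_{ia})^2\ge\frac{\delta^2}4 .$$

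Some choice of the signs has expected error at least this average. $\square$
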